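# Shrinkage Estimation of Variances under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinkage estimators of gene-specific variances are usually justified by assuming that the genes are independent. We remove this assumption. The data are normal residuals for $G$ genes, with $\nu$ degrees of freedom and an unknown positive definite covariance matrix. A fixed non-zero power $t>-\nu/2$ of the variances is estimated under Stein loss, averaged over genes. We show that no estimator computed from the sample variances alone dominates the usual unbiased estimator. When the sample correlations may also be used, the usual estimator is inadmissible if and only if $G\ge3$ and $\nu\ge2$. For $t=1$ and $G,\nu\ge3$ we give a dominating estimator in closed form. Finally, for $G\ge3$ and $\nu\ge2$ we construct one estimator with two properties. It has strictly smaller risk than the usual estimator at every covariance matrix. It also attains the nonparametric compound oracle risk as $G\to\infty$ with $\nu$ fixed, provided that the mean squared covariance tends to zero and the empirical distributions of the log variances are tight.

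*Key words and phrases:* Anderson's theorem, compound decision, correlated genes, inadmissibility, singular Wishart matrix, Stein loss.

## 1. INTRODUCTION

In an expression study each variance is estimated from a few degrees of freedom, and it has become routine to stabilize these estimates by pooling across genes (Smyth 2004, Cui, Hwang, Qiu, Blades and Churchill 2005). Tong and Wang (2007) put this practice in decision-theoretic form. They shrank a fixed power of the sample variances toward their geometric mean and showed that the best amount of shrinkage, which depends on the unknown variances, always lowers the risk. They also estimated that amount consistently. Their analysis takes the genes to be independent. Expression levels are in fact correlated, and correlation can badly disturb empirical Bayes procedures (Qiu, Klebanov and Yakovlev 2005, Efron 2007). With thousands of genes and a handful of arrays, an unrestricted correlation matrix cannot be estimated accurately. Can information be shared across variances without any assumption on that matrix?

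Earlier results do not settle this question. For independent scale parameters, uniform improvements were obtained by Brown (1966), Berger (1980), Das Gupta (1986) and Dey, Ghosh and Srinivasan (1987). Tong, Jang and Wang (2012) studied shrinkage toward the arithmetic mean. Kwon and Zhao (2018) and Ignatiadis and Sen (2025) developed nonparametric empirical Bayes methods for independent sample variances. Kwon and Zhao also ran simulations with correlated genes and left dependent data as a question for further study. For means, Chételat and Wells (2012) obtained domination under invariant loss with an unknown covariance matrix of large dimension, and Han and Zhang (2026) bounded the empirical Bayes regret under correlation in terms of an effective sample size. We know of no earlier uniform improvement, under a loss summed over the individual variances, when the correlations are unrestricted.

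We prove three results for normal residuals with $\nu$ degrees of freedom under Stein loss. First, a shrinkage method that uses only the sample variances is worse than no shrinkage at some covariance matrix. Second, a uniform improvement exists exactly when there are at least three genes and two degrees of freedom. The required degrees of freedom do not grow with the number of genes. Third, in that case protection against arbitrary correlation is compatible with asymptotic optimality. One estimator improves at every covariance matrix and also attains the nonparametric oracle risk when the mean squared covariance vanishes and the log variances remain tight.

Section 2 sets up the model and gives the impossibility results. Section 3 constructs dominating estimators. Section 4 combines domination with asymptotic optimality, and Section 5 discusses the limits of the results. The proofs are in the appendices.

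## 2. THE MODEL AND THE FAILURE OF EXISTING ESTIMATORS

Let $X$ be a $G\times\nu$ matrix whose columns are independent $N_G(0,\Sigma)$ vectors, where $\Sigma$ is an unknown positive definite matrix. Such an $X$ arises as the matrix of orthonormal residual contrasts when one linear model is fitted to every gene. Estimators are functions of $X$. As in Tong and Wang (2007), the fitted means are not used.

Write $X_g\in\mathbb R^\nu$ for the $g$th row, $S=XX^T/\nu$ and $Z_g=S_{gg}$. The variances and correlations of $\Sigma$ are $\sigma_g^2$ and $\rho_{gi}$. Throughout, $t>-\nu/2$ is a fixed non-zero power. Define

$$h_1(t)=\Big(\frac\nu2\Big)^t\frac{\Gamma(\nu/2)}{\Gamma(\nu/2+t)},\qquad U_g=\frac{Z_g}{\sigma_g^2},\qquad V_g=h_1(t)U_g^t,$$

and let $x_g=\ln Z_g$ and $\theta_g=\ln\sigma_g^2$. Then $U_g\sim\chi^2_\nu/\nu$ and $EV_g=1$, so the gene-specific estimator $h_1(t)Z_g^t$ is unbiased for $\sigma_g^{2t}$. Any positive estimator can be written as

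$$\hat\sigma_g^{2t}=h_1(t)Z_g^t\{1+\phi_g(X)\},\qquad \phi_g>-1,$$

and we identify it with $\phi=(\phi_1,\dots,\phi_G)$. With $\Lambda(v)=v-\ln v-1$, its average risk under Stein loss is

$$R(\Sigma,\phi)=\frac1G\sum_{g}E\Lambda\big(V_g(1+\phi_g)\big).$$

The gene-specific estimator has constant risk $R_0=E\Lambda(V_1)$. We will often use the identity

$$\Lambda(V(1+\phi))-\Lambda(V)=(V-1)\phi+\{\phi-\ln(1+\phi)\}.\tag{1}$$

The following theorem is proved in Appendix 1.

**Theorem 1.** *Suppose that $R(\Sigma,\phi)\le R_0$ for every positive definite $\Sigma$. Then $\phi=0$ almost everywhere in each of the following cases:*

- *(i) $\phi$ depends on the data only through $Z_1,\dots,Z_G$;*
- *(ii) $\nu=1$;*
- *(iii) $G\le2$.*

Part (iii) is an instance of classical two-dimensional admissibility (Brown and Fox 1974). Part (i) covers the estimators of Smyth (2004), Cui et al. (2005), Tong and Wang (2007) and Kwon and Zhao (2018).

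The damage can be large. Let $t=1$, draw the $\sigma_g^2$ independently from $\chi^2_\nu/\nu$, and consider the limiting case in which all correlations equal one. Then $Z_g=\sigma_g^2U$ with a common $U$. Given $U$, the $Z_g$ are distributed exactly as independent sample variances with common true variance $U$, so a consistent pooling method reports about $U$ for every gene. The expected loss from reporting $U$ is $2/(\nu-2)$ for $\nu>2$. At $\nu=4$ this equals $1$, whereas $R_0=0.27$.

## 3. UNIFORM IMPROVEMENT

### 3.1 Estimators in Closed Form

Under independence, risks are computed by integration by parts. Under correlation an additional term involving $\Sigma$ appears. We identify a class of estimators for which that term always has the favorable sign.

Fix a gene $g$. Let $u=X_g/|X_g|$ and let $X_{-g}$ be $X$ without row $g$. Split $X_{-g}$ into its components along $u$ and orthogonal to $u$:

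$$w=X_{-g}u,\qquad W=X_{-g}(I-uu^T).$$

Let $\partial_g$ denote differentiation in $x_g$ with $u$ and $X_{-g}$ held fixed.

**Lemma 1.** *Let $\phi_g=F(x_g,w,W)\ge0$. Suppose that, for almost every $W$, the function $F$ is bounded and is Lipschitz in $x_g$ uniformly in $w$, and that its upper level sets in $w$ are convex and symmetric about the origin. If $\phi_g^2$ and $\partial_g\phi_g$ are integrable, then*

$$E\{(U_g-1)\phi_g\}\le\frac2\nu E(\partial_g\phi_g).$$

Thus the risk formula for independent genes remains valid as an upper bound. For $G\le\nu$ and a target $T>0$, define

$$y_g=\ln(T/Z_g),\qquad L=\ln(T^G/\det S).$$

**Theorem 2.** *Let $t=1$. Each of the following estimators satisfies $R(\Sigma,\phi)<R_0$ for every positive definite $\Sigma$:*

- *(i) for $3\le G\le\nu$, any fixed $T$, and $0<c<4(G-2)/\nu$,*
$$\phi_g=\frac{c\,y_g}{L^2}\,1\{\max_iZ_i\le T\};$$
- *(ii) for $4\le G\le\nu$, $T=\max_iZ_i$, and $0<c<4G(G-3)/\{\nu(G+3)\}$,*
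$$\phi_g=\frac{c\,(y_g+L/G)}{L^2}.$$

Lemma 1 and Theorem 2 are proved in Appendix 2. The estimator in (ii) is equivariant under a common change of scale. Both estimators raise the small sample variances. Near collinearity makes $L$ large and switches the correction off.

When $G>\nu$, one applies the theorem within disjoint blocks of a permitted size and leaves any remaining genes unchanged. Since the loss is additive, this gives a closed-form improvement for all $G\ge3$ and $\nu\ge3$.

### 3.2 General Powers and Two Degrees of Freedom

At $\nu=2$ every determinant of order three vanishes, and a different construction is needed. The one below works for every $t$, including the power $t=-1$ that Tong and Wang (2007) recommend for $F$-like statistics.

For a set $A$ of three genes, let $\xi_A(\Sigma)\in\mathbb R^6$ consist of their three log variances and the three numbers $\ell_{ij}=-\ln(1-\rho_{ij}^2)$. Define

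$$\gamma(\Sigma)=\binom G3^{-1}\sum_{|A|=3}\{1+|\xi_A(\Sigma)|\}^{-2}>0.$$

For $\nu\ge2$ the sample versions $\xi_A(S)$ and $\hat\gamma=\gamma(S)$ are defined almost surely. Appendix 3 contains the proof of the next result.

**Theorem 3.** *Let $G\ge3$ and $\nu\ge2$. There are a constant $c_0>0$ and a function $\varphi$ with $|\varphi|\le1/2$, both depending only on $\nu$ and $t$, such that*

$$\phi_g^0=\binom{G-1}2^{-1}\sum_{i<j}\varphi(X_g;X_i,X_j)\tag{2}$$

*satisfies $R(\Sigma,\phi^0)\le R_0-c_0\gamma(\Sigma)$ for every positive definite $\Sigma$. The terms of (2) with $g\in\{i,j\}$ are zero.*

Theorems 1 and 3 together give

**Corollary 1.** *In the model of Section 2, the gene-specific estimator of $(\sigma_1^{2t},\dots,\sigma_G^{2t})$ is inadmissible under average Stein loss if and only if $G\ge3$ and $\nu\ge2$.*

## 4. OPTIMAL SHRINKAGE

### 4.1 The Oracle Risk

The improvements guaranteed in Section 3 are small. For large $G$ the natural benchmark is the compound oracle risk of Robbins (1951),

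$$R^*(\Sigma)=\inf_d\frac1G\sum_gE\Lambda\big(d(Z_g)/\sigma_g^{2t}\big).$$

The infimum is over all positive functions $d$, chosen with knowledge of the true variances. This class contains every geometric or arithmetic shrinkage rule with a fixed weight and target.

Let $f_0$ be the density of $\ln U_g$ and let $f_t(x)=h_1(t)e^{tx}f_0(x)$. For $\tau\in\{0,t\}$ put $m_\tau(x)=G^{-1}\sum_gf_\tau(x-\theta_g)$, and let $a=m_t/m_0$. If $J$ is a uniformly chosen gene, the direction of $X_J$ is independent of $(J,x_J)$. Therefore

$$E(V_J\mid X_J)=a(x_J).\tag{3}$$

By (1), the oracle uses $1+\phi_g=1/a(x_g)$, and

$$R^*(\Sigma)=R_0-E\Lambda(a(x_J)).\tag{4}$$

### 4.2 A Dominating Estimator That Attains the Oracle Risk

We estimate $m_\tau$ by Fourier inversion, as Zhang (1997) did for normal means. The Fourier transform of $f_\tau$ is

$$\tilde f_\tau(s)=(2/\nu)^{\mathrm is}\,\Gamma(\nu/2+\tau+\mathrm is)/\Gamma(\nu/2+\tau),$$

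which is integrable and has no zeros. For an integer $k\ge2$ and a cutoff $M_k$, let

$$\hat m_\tau(x)=\frac1G\sum_gQ_\tau(x-x_g),\qquad Q_\tau(x)=\frac1{2\pi}\int_{-M_k}^{M_k}e^{-\mathrm isx}\frac{\tilde f_\tau(s)}{\tilde f_0(s)}\,ds.$$

Write $[\,\cdot\,]_k$ for truncation to $[1/k,k]$. Set $\hat a_k=[\hat m_t/\hat m_0]_k$ where $\hat m_0>0$, and $\hat a_k=1$ elsewhere.

We measure dependence by the mean squared covariance $\delta^2$, and estimate it by the statistic of Bai and Saranadasa (1996):

$$\delta^2=\frac{\operatorname{tr}(\Sigma^2)}{G^2},\qquad \hat\delta^2=\frac{\operatorname{tr}(S^2)-(\operatorname{tr}S)^2/\nu}{G^2}.$$

Given thresholds $d_k>0$, define the events $E_k=\{\hat\delta\le d_k,\ \hat\gamma\ge1/k\}$. Let $\hat k$ be the largest $k\in\{2,\dots,G\}$ for which $E_k$ occurs, with $\hat k=0$ if there is none. Our estimator is

$$1+\hat\phi_g=\begin{cases}1/\hat a_{\hat k}(x_g)&\text{if }\hat k\ge2\text{ and }|x_g|\le\hat k,\\ 1+\phi_g^0&\text{otherwise.}\end{cases}\tag{5}$$

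**Theorem 4.** *Let $\nu\ge2$. There are sequences $M_k$ and $d_k$, depending only on $\nu$ and $t$, such that*

- *(i) for every $G\ge3$ and every positive definite $\Sigma$,*
$$R(\Sigma,\hat\phi)\le R_0-\tfrac12c_0\gamma(\Sigma)<R_0;$$
- *(ii) for every sequence $\Sigma_G$ along which $\delta\to0$ and the empirical distributions of $\theta_1,\dots,\theta_G$ are tight,*
$$\limsup_{G\to\infty}\{R(\Sigma_G,\hat\phi)-R^*(\Sigma_G)\}\le0.$$

The proof is in Appendix 4. With $\nu$ fixed, strongly correlated data look independent with positive probability, so (5) sometimes uses the empirical Bayes rule when it should not. The proof shows that the expected cost of these mistakes is at most half the gain guaranteed by Theorem 3, however small that gain is.

**Corollary 2.** *Let $\nu\ge2$. Suppose that $\sigma_1^2,\sigma_2^2,\dots$ are drawn independently from a distribution with finite mean, and that $G^{-2}\sum_{g,i}\rho_{gi}^2\to0$. Let $r$ be the Bayes risk for one gene when that distribution is known. Then $\limsup_GR(\Sigma_G,\hat\phi)\le r$ almost surely.*

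For independent genes no estimator has Bayes risk below $r$. The uniform guarantee in Theorem 4(i) therefore costs nothing in the limit.

The condition $\delta\to0$ cannot be replaced by a fixed positive bound on $\delta$. Let $P$ be block diagonal with $n$ equal blocks of ones, and compare $\Sigma=I+P$ with $\Sigma=I+2P$. Both have $R^*=0$ and $\limsup_G\delta\le2/\sqrt n$, and their common variances are $2$ and $3$. The two matrices share eigenvectors and differ in only $n$ eigenvalues, by a factor of at most two. The Kullback–Leibler divergence between the two models thus stays bounded as $G\to\infty$, so no estimator has risk tending to zero under both.

## 5. DISCUSSION

For normal residuals under Stein loss, the Stein effect for variances survives arbitrary correlation. It requires three genes, two degrees of freedom, and some use of the sample correlations. The second degree of freedom is what makes near collinearity visible in the data.

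Several questions remain. Theorem 4 gives no rate of convergence, and its tuning constants come from conservative bounds. It shows that domination and oracle efficiency can be achieved together, but it is not a calibrated procedure for data analysis. The estimator (5) also depends on the unit of measurement, although the theorem holds for any fixed choice of unit. Under strong dependence we prove improvement and make no claim of optimality. We have not treated non-normal errors, the squared loss, or the power of the resulting $F$-like tests.

In the appendices, $C$ denotes a positive constant that depends only on $\nu$ and $t$ and may change from line to line. Subscripts indicate further dependence. We fix $p>1$ with $pt>-\nu/2$, so that $EV_g^p<\infty$, and put $p'=p/(p-1)$. The digamma function is denoted by $\Psi$.

## APPENDIX 1: THE PROOF OF THEOREM 1

The first step is a form of the argument of Blyth (1951).

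**Lemma 2.** *Let $\epsilon$ have $d\le2$ independent coordinates distributed as $\ln(\chi_\nu^2/\nu)$. Let each $V_g$ be one of the variables $h_1(t)\exp(t\epsilon_l)$, and let $\omega$ be independent of $\epsilon$. Suppose that*

$$\int_{\mathbb R^d}H(\theta)\sum_g\Big\{E\Lambda\big(V_g[1+\phi_g(\theta+\epsilon,\omega)]\big)-R_0\Big\}\,d\theta\le0$$

*for every positive, continuous and integrable $H$. Then $\phi=0$ almost everywhere.*

[*Proof*] Let $m(x)=EH(x-\epsilon)$ and $a_g(x)=E\{V_gH(x-\epsilon)\}/m(x)$. After the substitution $x=\theta+\epsilon$, identity (1) turns the hypothesis into

$$\int m(x)\sum_gE\Lambda\big(a_g(x)[1+\phi_g(x,\omega)]\big)\,dx\le\int m(x)\sum_g\Lambda(a_g(x))\,dx.\tag{6}$$

Take $H(x)=\langle x\rangle^{-\alpha}\exp(-\beta\langle x\rangle)$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. The function $\langle\cdot\rangle$ is 1-Lipschitz, and $\langle x\rangle\le\langle x-\epsilon\rangle(1+|\epsilon|)$. Hence

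$$\Big|\frac{H(x-\epsilon)}{H(x)}-1\Big|\le\Big(\frac\alpha{\langle x\rangle}+\beta\Big)|\epsilon|(1+|\epsilon|)e^{(\alpha+\beta)|\epsilon|}.$$

For small $\alpha$ and $\beta$ it follows that $|m/H-1|+|a_g-1|\le C(\alpha/\langle x\rangle+\beta)$. The right side of (6) is then at most

$$CG\int\big(\alpha^2\langle x\rangle^{-2-\alpha}+\beta^2|x|^{-\alpha}e^{-\beta|x|}\big)dx\le CG(\alpha+\beta^{2-d+\alpha}).$$

Let $\alpha\to0$ with $\beta=\exp(-\alpha^{-2})$. This bound tends to zero, while $m\to1$ and $a_g\to1$ pointwise. Fatou's lemma gives $\Lambda(1+\phi_g)=0$ almost everywhere. ∎

[*Proof of (iii)*] Take $\Sigma$ diagonal and apply Lemma 2 with $d=G$, letting $\omega$ be the directions of the rows.

[*Proof of (i) and (ii)*] Let $Y_0,\dots,Y_G$ be standard normal vectors in $\mathbb R^\nu$ and let $s_1,\dots,s_G$ be uniform random signs, all independent. For $0<\eta<1$ put

$$X_g=s_ge^{\theta_g/2}\big(\sqrt{1-\eta}\,Y_0+\sqrt\eta\,Y_g\big).$$

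Given the signs, this is our model with a positive definite $\Sigma$. We have $x=\theta+\epsilon^\eta$, and every coordinate of $\epsilon^\eta$ tends to $\ln(|Y_0|^2/\nu)$ as $\eta\to0$.

When $\nu=1$, the sign vector $\varsigma$ of $X$ is uniform and independent of $\epsilon^\eta$. In both cases we may therefore write $\phi=\phi(x,\varsigma)$, where $\varsigma$ is independent of $\epsilon^\eta$ and its law does not depend on $\eta$. For a positive, continuous and integrable $\pi$ on $\mathbb R^G$, the risk assumption gives

$$\int E\Big[\pi(x-\epsilon^\eta)\sum_g\Lambda\big(h_1(t)e^{t\epsilon_g^\eta}[1+\phi_g(x,\varsigma)]\big)\Big]dx\le GR_0\int\pi.$$

By Fatou's lemma this also holds at $\eta=0$. Choose $\pi(\theta)=H(\theta_1)\pi_0(\theta_2-\theta_1,\dots,\theta_G-\theta_1)$, where $\pi_0$ is a normal density. At $\eta=0$ the differences $x_g-x_1=\theta_g-\theta_1$ have density $\pi_0$ and are independent of $Y_0$. Lemma 2 applies with $d=1$, with $\omega$ consisting of these differences and $\varsigma$. ∎

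## APPENDIX 2: THE PROOF OF LEMMA 1 AND THEOREM 2

We use the theorem of Anderson (1955) in the following form. If $\zeta$ is a centered normal vector, $\beta$ is a fixed vector and $\mathcal C$ is a convex set symmetric about the origin, then $P(\zeta+s\beta\in\mathcal C)$ is nonincreasing in $s\ge0$.

[*Proof of Lemma 1*] Write $X_{-g}=\beta X_g^T+\mathcal E$, where $\mathcal E$ is independent of $X_g$ and has independent, identically distributed centered normal columns. Then

$$w=\sqrt\nu\,e^{x_g/2}\beta+\zeta,\qquad\zeta=\mathcal Eu,\qquad W=\mathcal E(I-uu^T).$$

Condition on $(u,W)$. The variables $x_g$ and $\zeta$ are then independent, $x_g$ keeps its marginal density $f$, and $\zeta$ is centered normal and nonsingular. Define

$$\bar F(x,x')=E_\zeta F\big(x,\sqrt\nu\,e^{x'/2}\beta+\zeta,W\big).$$

Applying Anderson's theorem to the level sets of $F$ shows that $\bar F$ is nonincreasing in $x'$. For $s>0$ we thus have $\bar F(x+s,x+s)\le\bar F(x+s,x)$, and so

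$$\int\bar F(x,x)\frac{f(x-s)-f(x)}s\,dx\le\int\frac{\bar F(x+s,x)-\bar F(x,x)}sf(x)\,dx.$$

Let $s\downarrow0$. Since $f'$ is integrable and $-f'/f=(\nu/2)(U_g-1)$, the left side tends to the conditional mean of $(\nu/2)(U_g-1)\phi_g$. By dominated convergence the right side tends to the conditional mean of $\partial_g\phi_g$. Taking expectations completes the proof. ∎

[*Proof of Theorem 2*] We first check the hypotheses of Lemma 1. Note that

$$\det S=Z_g\det(WW^T/\nu),\qquad \nu Z_i=w_i^2+|W_i|^2\quad(i\ne g).$$

Let $\mathcal A=\{\max_iZ_i\le T\}$, which is the whole sample space in (ii). On $\mathcal A$ we have $y_g\ge0$, and Hadamard's inequality gives $L\ge\sum_gy_g$. On $\mathcal A$ we also have $L\ge-\ln\det R_W$, where $R_W$ is the correlation matrix of $WW^T$. This lower bound is almost surely positive. Hence, for fixed $W$, both functions are bounded and uniformly Lipschitz in $x_g$.

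In (i), $\phi_g$ depends on $w$ only through the indicator of a symmetric box. In (ii), it depends on $w$ only through $T$, which is an even convex function of $w$, and

$$\partial\phi_g/\partial\ln T=-2cGy_g/L^3\le0.$$

In both cases the upper level sets are convex and symmetric.

Both $\phi_g^2$ and $|\partial_g\phi_g|$ are bounded by a multiple of $1_{\mathcal A}(\sum_iy_i)^{-2}$. The density of $X$ is at most a multiple of a spherical normal density. Under the latter, the vector $y$ in (i) and the vector of differences $x_i-x_1$ in (ii) have bounded densities in dimension at least three. The required integrability follows.

In (i), on $\mathcal A$,

$$\sum_g\partial_g\phi_g=c\Big(-\frac G{L^2}+\frac{2\sum_gy_g}{L^3}\Big)\le-\frac{c(G-2)}{L^2},\qquad\sum_g\phi_g^2\le\frac{c^2}{L^2}.$$

In (ii), the gene with the largest $Z_g$ has $y_g=0$ and $\partial_gL=G-1$. Every other gene has $\partial_gy_g=\partial_gL=-1$. The contributions of the common term $c/(GL)$ cancel, and

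$$\sum_g\partial_g\phi_g=c\Big(-\frac{G-1}{L^2}+\frac{2\sum_gy_g}{L^3}\Big)\le-\frac{c(G-3)}{L^2},\qquad\sum_g\phi_g^2\le\frac{c^2(G+3)}{GL^2}.$$

For $\phi\ge0$ we have $\phi-\ln(1+\phi)\le\phi^2/2$. By (1) and Lemma 1,

$$G\{R(\Sigma,\phi)-R_0\}\le E\sum_g\Big(\frac2\nu\partial_g\phi_g+\frac12\phi_g^2\Big),$$

which is negative for the stated ranges of $c$. ∎

## APPENDIX 3: THE PROOF OF THEOREM 3

Let $c_t=E\{(V_g-1)\ln U_g\}=\Psi(\nu/2+t)-\Psi(\nu/2)$, which is non-zero. Write $\rho^2_{g\cdot A}$ for the squared multiple correlation of gene $g$ with the genes in $A$. It equals one when $g\in A$.

**Lemma 3.** *Let $\nu\ge2$. There is a function $\kappa:[0,1]\to[0,1]$ such that, whenever $|A|\in\{1,2\}$,*

$$E\{(V_g-1)\ln\det S_A\}=c_t\,\kappa(\rho^2_{g\cdot A}).$$

*It satisfies $u/C\le\kappa(u)\le Cu$, and $\kappa(u)\to\kappa(1)=1$ as $u\to1$.*

[*Proof*] If $|A|=2$, replace the two rows by nonrandom linear combinations $Y$ and $Y'$ that are standard normal, with $Y'$ independent of $(X_g,Y)$. Up to a constant, $\ln\det S_A$ is the sum of $\ln|Y|^2$ and a $\ln\chi^2_{\nu-1}$ variable independent of $(X_g,Y)$. It therefore suffices to consider one standard normal row $Y$ whose squared correlation with gene $g$ is $u=\rho^2_{g\cdot A}$. The case $u=1$ is the definition of $c_t$.

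Let $u<1$. Given $U_g=U$, the variable $|Y|^2/(1-u)$ is distributed as $\chi^2_{\nu+2\Pi}$, where $\Pi$ is Poisson with mean $\lambda=\nu uU/\{2(1-u)\}$. Its expected logarithm is $\ln2+E\Psi(\nu/2+\Pi)$. The derivative of this expectation in $\ln U$ is $b(u,U)=\lambda E(\nu/2+\Pi)^{-1}$. Jensen's inequality and $\nu\ge2$ give

$$u\min(1,U)\le\frac{uU}{1-u+uU}\le b(u,U)\le1-e^{-\lambda}.\tag{7}$$

Because $V_g$ is monotone in $U_g$, the measure $\mu(dx)=c_t^{-1}\operatorname{Cov}(V_g,1\{\ln U_g>x\})\,dx$ is a probability measure. Fubini's theorem gives

$$\kappa(u)=\int b(u,e^x)\,\mu(dx),\qquad\int e^x\mu(dx)=\operatorname{Cov}(V_g,U_g)/c_t<\infty.$$

All the assertions now follow from (7), using $\lambda\le\nu uU$ for $u\le1/2$. ∎

The rest of the proof uses a slowly varying perturbation, in the manner of Stein (1956) and Brown (1966). The difficulty is that the resulting differential operator depends on the unknown correlations. We begin with $G=3$. Throughout, $\{g,i,j\}=\{1,2,3\}$.

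[*Step 1: the operator*] Let $\epsilon=\xi(S)-\xi(\Sigma)$. The sample version of $\ell_{ij}$ is $\ln Z_i+\ln Z_j-\ln\det S_{\{i,j\}}$. Each coordinate of $\epsilon$ is therefore a sum of at most four log chi-squared terms with signs, plus a constant. Hence all moments of $\epsilon$ are bounded uniformly in $\Sigma$.

In Steps 1–3, write $(x_1,x_2,x_3,\ell_{12},\ell_{13},\ell_{23})$ for the coordinates of $\xi$. Let $D_g$ be the derivative in the direction $E\{(V_g-1)\epsilon\}/c_t$, evaluated at $\xi(\Sigma)$. With $\kappa_{gi}=\kappa(\rho_{gi}^2)$, Lemma 3 gives

$$D_gx_g=1,\qquad D_gx_i=D_g\ell_{gi}=\kappa_{gi},\qquad D_g\ell_{ij}=\kappa_{gi}+\kappa_{gj}-\kappa(\rho^2_{g\cdot ij}).$$

Put $\bar\kappa=\kappa_{12}+\kappa_{13}+\kappa_{23}$ and $\ell=\ell_{12}+\ell_{13}+\ell_{23}$. We need two facts.

First, every coefficient of $D_g-\partial/\partial x_g$ is at most $C\bar\kappa$ in absolute value. Indeed, if $\rho_{ij}^2\le1/4$ then $\rho^2_{g\cdot ij}\le2(\rho_{gi}^2+\rho_{gj}^2)$, and otherwise $\bar\kappa\ge1/C$.

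Second, $\sum_gD_g\ell=4\bar\kappa-\sum_g\kappa(\rho^2_{g\cdot ij})\ge4\bar\kappa-3$. When $\ell$ is large, some squared correlation is close to one. So there is an $\ell_0$, depending only on $\nu$ and $t$, such that

$$\sum_gD_g\ell\ge1/2\quad\text{whenever }\ell\ge\ell_0.\tag{8}$$

[*Step 2: a solution of the differential inequality*] For constants $K,B\ge1$, let $\bar x$ be the mean of the $x_g$ and put

$$y_g=x_g-\bar x,\qquad z=\bar x/K,\qquad N=(B^2+|y|^2+z^2+K^2\ell^2)^{1/2}.$$

Define

$$\psi_g=-\frac{y_g}{N^2}+K\Big(\frac1N-\frac z{4N^2}\Big)-K^{3/2}\,\frac{\ell_{gi}+\ell_{gj}}{N^2}.\tag{9}$$

Let $s=z/N\in[-1,1]$ and $v=K\ell/N\in[0,1]$. Then $\partial N/\partial\ell=Kv$ and $\partial N/\partial x_g=\{y_g+z/(3K)\}/N$. We bound the contributions to $N^2\sum_gD_g\psi_g$, with $C$ free of $K$ and $B$.

(a) The derivatives $\partial/\partial x_g$ of the first two terms of (9) contribute
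$$-2+\frac{2|y|^2}{N^2}-s-\frac14+\frac{s^2}2\le-\frac32s^2-s-\frac14\le-\frac1{12}.$$

(b) The other $x$-derivatives of these two terms, together with the $\ell$-derivatives of the first term, contribute at most $CK\bar\kappa$.

(c) The $\ell$-derivatives of the second term contribute $-K^2v(1-s/2)\sum_gD_g\ell$.

(d) Differentiating the numerator of the third term contributes $-2K^{3/2}\bar\kappa$. Differentiating its denominator contributes at most $CK^{3/2}v$, because $|D_gN|\le CK$ and $\ell/N=v/K$.

Adding these gives

$$N^2\sum_gD_g\psi_g\le-\frac1{12}+(CK-2K^{3/2})\bar\kappa+v\Big\{CK^{3/2}-K^2\Big(1-\frac s2\Big)\sum_gD_g\ell\Big\}.$$

Fix $K$ so large that $CK\le2K^{3/2}$ and $CK^{3/2}\le K^2/4$. The second term is then nonpositive. By (8), so is the third when $\ell\ge\ell_0$. When $\ell<\ell_0$ we have $v\le K\ell_0/B$, and the third term is at most $1/24$ once $B$ is large. Thus, for all large $B$ and all $\Sigma$,

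$$\sum_gD_g\psi_g\le-\frac1{24N^2}.\tag{10}$$

[*Step 3: the risk*] On the convex cone where all $\ell_{ij}\ge0$, the quantity $N$ is comparable to $B+|\xi|$, with constants depending only on $K$. The function $\psi_g$ is smooth and homogeneous of degree $-1$ in $(B,\xi)$. Hence $|\psi_g|\le C_K/N$ and $|\nabla^2\psi_g|\le C_K/N^3$.

Let $N_0$ be the value of $N$ at $\xi(\Sigma)$. On the segment from $\xi(\Sigma)$ to $\xi(S)$ we have $N_0/N\le C_K(1+|\epsilon|)$. Taylor's formula, $E(V_g-1)=0$ and Hölder's inequality give

$$\big|E\{(V_g-1)\psi_g(\xi(S))\}-c_tD_g\psi_g\big|\le\frac{C_K}{N_0^3},\qquad E\psi_g^2(\xi(S))\le\frac{C_K}{N_0^2}.$$

Since $N_0\ge B$, we can use (10) to fix $B$ so large that

$$c_t^{-1}\sum_gE\{(V_g-1)\psi_g(\xi(S))\}\le-\frac1{48N_0^2}.$$

Define $\varphi(X_g;X_i,X_j)=\alpha\psi_g(\xi(S))/c_t$, and set $\varphi=0$ when two of its arguments are linearly dependent. For small $\alpha>0$ we have $|\varphi|\le1/2$, and so $\varphi-\ln(1+\varphi)\le\varphi^2$. By (1), the total risk of the three genes changes by at most $(-\alpha/48+C_K\alpha^2)/N_0^2$. For a sufficiently small fixed $\alpha$, this is at most $-3c_0\{1+|\xi(\Sigma)|\}^{-2}$ for some $c_0>0$.

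For general $G$, the loss is convex in $\phi_g$ and $G\binom{G-1}2=3\binom G3$. Applying Jensen's inequality to (2) and summing over triples proves the theorem. ∎

## APPENDIX 4: THE PROOF OF THEOREM 4 AND COROLLARY 2

Write $\gamma=\gamma(\Sigma)$.

**Lemma 4.** *Let $G\ge3$ and $\nu\ge2$. For every $\Sigma$,*

- *(i) $E\hat\delta^2\le C\delta^2$, and $P(\hat\delta\le d)\le Cd/\delta$ for all $d>0$;*
- *(ii) $\|\hat\gamma\|_{2p'}\le C\gamma$ and $E(1/\hat\gamma)\le C/\gamma$.*

[*Proof*] (i) The Wishart moment formulas give $E\hat\delta^2=(\nu-1)(\nu+2)\delta^2/\nu^2$.

The quantity $\nu G\hat\delta$ is the Frobenius norm of the trace-free part of $X^TX=(q_{ab})$. It is therefore at least $|Y|/\sqrt2$, where $Y=(q_{11}-q_{22},\,2q_{12})$. If $\lambda_l$ are the eigenvalues of $\Sigma$, then

$$Ee^{\mathrm is\cdot Y}=\prod_l(1+4\lambda_l^2|s|^2)^{-1/2}\le\frac1{2|s|G\delta}.$$

Averaging over $s\sim N(0,r^{-2}I_2)$ gives $E\exp\{-|Y|^2/(2r^2)\}\le Cr/(G\delta)$. Hence $P(|Y|\le r)\le Cr/(G\delta)$, which proves the second bound.

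(ii) Let $\gamma_A$ and $\hat\gamma_A$ be the summands of $\gamma$ and $\hat\gamma$, and put $b_A=\{1+|\xi_A(S)-\xi_A(\Sigma)|\}^2$. Then $\gamma_A/b_A\le\hat\gamma_A\le\gamma_Ab_A$, and each moment of $b_A$ is bounded uniformly in $\Sigma$. Minkowski's inequality gives the first bound. The Cauchy–Schwarz inequality gives $\gamma^2\le\hat\gamma\binom G3^{-1}\sum_A\gamma_Ab_A$, and the second bound follows. ∎

The next lemma is a law of large numbers in which the summands may also depend on two arbitrary genes.

**Lemma 5.** *Let $\chi\ge0$ be a bounded function that tends to zero at $-\infty$. Let $b_g$ be functions of three vectors in $\mathbb R^\nu$ such that*

$$|b_g(u;v,v')|\le\beta_g(u)\,\chi\big(\ln(|u|^2/\nu)\big),\qquad\frac1G\sum_gE\beta_g^p(X_g)\le C_1.$$

*Put $\bar b_g(v,v')=Eb_g(X_g;v,v')$. Then for all $i\ne j$,*

$$E\Big|\frac1G\sum_g\{b_g(X_g;X_i,X_j)-\bar b_g(X_i,X_j)\}\Big|\le\omega(\delta),$$

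*where the function $\omega$ depends only on $\chi,C_1,\nu,p$, and $\omega(\delta)\to0$ as $\delta\to0$.*

[*Proof*] For $B>0$ let $\mathcal I=\{g:\theta_g\ge-B\}$. Replace $b_g$ by $b_g1\{\beta_g\le B\}1\{g\in\mathcal I\}$. By Hölder's inequality this changes the left side by at most

$$2\|\chi\|_\infty C_1B^{1-p}+2C_1^{1/p}\sup_{\theta<-B}\|\chi(\theta+\ln U_1)\|_{p'},\tag{11}$$

which tends to zero as $B\to\infty$. The centered summands are now bounded by $2B\|\chi\|_\infty$.

The product of the summands for $g$ and $g'$ would have mean zero if $X_g$, $X_{g'}$ and $(X_i,X_j)$ were independent. The total variation distance between their joint law and the product of these three marginal laws is at most

$$C\big(\rho_{gg'}^2+\rho^2_{g\cdot ij}+\rho^2_{g'\cdot ij}\big)^{1/2}.$$

To see this, standardize $X_g$ and $X_{g'}$ and whiten $(X_i,X_j)$. The two laws become $N_4(0,\Omega)^{\otimes\nu}$ and $N_4(0,I)^{\otimes\nu}$, and $\|\Omega-I\|_F^2$ is twice the sum in parentheses. Pinsker's inequality gives the bound when $\|\Omega-I\|_F\le1/2$. Otherwise the bound is trivial, which covers repeated indices.

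Let $P_{\mathcal I}$ be the correlation matrix of the genes in $\mathcal I$, so that $\|P_{\mathcal I}\|_F\le e^BG\delta$. If $c$ is the vector of correlations of these genes with any one variable, then $P_{\mathcal I}-cc^T$ is nonnegative definite. Hence $|c|^2\le\|P_{\mathcal I}\|_F$. Applying this to the two whitened variables gives $\sum_{g\in\mathcal I}\rho^2_{g\cdot ij}\le2e^BG\delta$.

By the Cauchy–Schwarz inequality, the second moment of the truncated average is at most

$$CB^2\|\chi\|_\infty^2\big(e^{2B}\delta^2+4e^B\delta\big)^{1/2}.$$

Choose $B$ to make (11) small, and then let $\delta\to0$. ∎

Let $a_k=[a]_k$ and $I_g=1\{|x_g|\le k\}$. Define $\Delta_k=\Delta_k'+|\Delta_k''|$, where

$$\Delta_k'=\frac1G\sum_gI_g\Big|\Lambda\Big(\frac{V_g}{\hat a_k(x_g)}\Big)-\Lambda\Big(\frac{V_g}{a_k(x_g)}\Big)\Big|,$$

$$\Delta_k''=\frac1G\sum_gI_g\{V_g-a(x_g)\}\Big\{\frac1{a_k(x_g)}-1-\phi_g^0\Big\}.$$

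**Lemma 6.** *Let $G\ge3$, $\nu\ge2$ and $k\ge2$.*

- *(i) On $\{\hat k=k\}$, the average loss of $\hat\phi$ exceeds that of $\phi^0$ by at most $\Delta_k$.*
- *(ii) $\|\Delta_k\|_p\le Ck$ for every $\Sigma$ and every choice of $M_k$.*
- *(iii) For every $\eta_k>0$ there are $M_k$ and $\delta_k>0$, not depending on $G$ or $\Sigma$, such that $E\Delta_k\le\eta_k$ whenever $\delta\le\delta_k$.*

[*Proof*] (i) For positive $b$ and $b'$,

$$\Lambda(Vb)-\Lambda(Vb')=(V-a)(b-b')+\Lambda(ab)-\Lambda(ab').$$

Take $b=1/a_k(x_g)$ and $b'=1+\phi_g^0$. This $b$ minimizes $\Lambda(a(x_g)b)$ over $[1/k,k]$, and that interval contains $b'$. The last difference is therefore nonpositive, and (i) follows.

(ii) We have $\Delta_k\le CkG^{-1}\sum_g\{1+V_g+a(x_g)\}$. By (3) and Jensen's inequality, $G^{-1}\sum_gEa^p(x_g)\le EV_1^p$.

(iii) Expand $\phi_g^0$ in $\Delta_k''$ using (2). Apply Lemma 5 to

$$I_g\{V_g-a(x_g)\}\{1/a_k(x_g)-1\}\quad\text{and}\quad I_g\{V_g-a(x_g)\}\varphi(X_g;X_i,X_j),$$

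with $\beta_g=V_g+a(x_g)$ and $\chi=k1_{[-k,k]}$. By (3), $\sum_g\bar b_g$ vanishes identically in each case. Since $\binom G2\le3\binom{G-1}2$, we obtain $E|\Delta_k''|\le4\omega(\delta)$.

For $\Delta_k'$, let $\zeta=\sup_{|x|\le k}\{|\hat m_0(x)-m_0(x)|+|\hat m_t(x)-m_t(x)|\}$. Fourier inversion gives

$$|E\hat m_\tau(x)-m_\tau(x)|\le\frac1{2\pi}\int_{|s|>M_k}|\tilde f_\tau(s)|\,ds.$$

For fixed $M_k$, the kernel $Q_\tau$ is Lipschitz and vanishes at infinity. Apply Lemma 5 to $Q_\tau(x-x_g)$ for each $x$ in a finite grid of $[-k,k]$. This shows that $E\zeta$ can be made arbitrarily small, uniformly in $G$ and $\Sigma$, by taking first $M_k$ large and then $\delta$ small.

At points of $[-k,k]$ where $\zeta\le m_0/2$, we have

$$|\hat a_k-a_k|\le2\zeta/m_0+k|\ln(\hat m_0/m_0)|\le4k\zeta/m_0.$$

Since $|\hat a_k-a_k|\le k$ always holds, $|\hat a_k-a_k|\le4k\min(1,\zeta/m_0)$ throughout $[-k,k]$. The density of $x_J$ is $m_0$, so for any $b>0$,

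$$P\{|x_J|\le k,\ m_0(x_J)\le b\}\le2kb.$$

The function $a\mapsto\Lambda(V/a)$ is Lipschitz on $[1/k,k]$ with constant $k^2(1+V)$. Hölder's inequality now gives

$$E\Delta_k'\le C_k\big\{(2kb)^{1/p'}+(E\zeta/b)^{1/p'}\big\}.$$

Choose $b$, then $M_k$, then $\delta_k$. ∎

[*Proof of Theorem 4(i)*] Put $\eta_k=\eta k^{-7}$, with $\eta>0$ to be chosen, and take $M_k$ and $\delta_k$ from Lemma 6(iii). If $\delta>\delta_k$, then Hölder's inequality and Lemmas 4(i) and 6(ii) give $E(\Delta_k1_{E_k})\le Ck(d_k/\delta_k)^{1/p'}$. Choose $d_k$ so that this is at most $\eta_k$. Together with Lemma 6(iii), this gives

$$E(\Delta_k1_{E_k})\le\eta k^{-7}\quad\text{for all }G\text{ and }\Sigma.\tag{12}$$

On $E_k$ we also have $\hat\gamma\ge1/k$. Markov's inequality and Lemma 4(ii) give a second bound,

$$E(\Delta_k1_{E_k})\le Ck\,P(\hat\gamma\ge1/k)^{1/p'}\le Ck^3\gamma^2.\tag{13}$$

The geometric mean of the bounds (12) and (13) is $C\sqrt\eta\,k^{-2}\gamma$, where $C$ does not depend on $\eta$. By Lemma 6(i) and Theorem 3,

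$$R(\Sigma,\hat\phi)\le R(\Sigma,\phi^0)+\sum_{k\ge2}E(\Delta_k1_{E_k})\le R_0-c_0\gamma+C\sqrt\eta\,\gamma.$$

Fix $\eta$ so that $C\sqrt\eta\le c_0/2$.

[*Proof of Theorem 4(ii)*] By tightness, there is a $B$ such that at least half of the genes have $|\theta_g|\le B$. Among these genes, at most $2e^{2B}G^2\delta^2=o(G^2)$ pairs have squared correlation above $1/2$. Hence $\liminf_G\gamma>0$.

Fix $l\ge2$. For $l\le k\le G$, Lemma 4 gives

$$P(\hat k<l)\le P(E_k^c)\le C\delta^2/d_k^2+C/(k\gamma).$$

Letting $G\to\infty$ and then $k\to\infty$ shows that $P(\hat k<l)\to0$. On that event every $1+\hat\phi_g$ lies in $[1/l,l]$. By Hölder's inequality, its contribution to the risk tends to zero.

Now suppose that $\hat k\ge l$. Let

$$\Lambda_g^*=\max_{1/2\le b\le3/2}\Lambda(bV_g),\qquad\mathcal B_g=\{|x_g|>l\}\cup\{a(x_g)\notin[1/l,l]\}.$$

Off $\mathcal B_g$ we have $|x_g|\le\hat k$ and $a_{\hat k}(x_g)=a(x_g)$. In general $1/a_{\hat k}(x_g)$ lies between $1$ and $1/a(x_g)$, so convexity gives

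$$\Lambda(V_g/a_{\hat k}(x_g))\le\Lambda(V_g/a(x_g))+\Lambda_g^*.$$

A gene with $|x_g|>\hat k$ has loss at most $\Lambda_g^*$. The average loss on $\{\hat k\ge l\}$ is therefore at most

$$\frac1G\sum_g\Lambda\Big(\frac{V_g}{a(x_g)}\Big)+\sum_{k\ge l}\Delta_k1_{E_k}+\frac1G\sum_g\Lambda_g^*1_{\mathcal B_g}.$$

Taking expectations and using (12), we obtain

$$\limsup_G\{R(\Sigma_G,\hat\phi)-R^*(\Sigma_G)\}\le\eta\sum_{k\ge l}k^{-7}+C\sup_GP(\mathcal B_J)^{1/p'}.$$

Tightness gives $\sup_GP(|x_J|>l)\to0$ as $l\to\infty$. By (4), $E\Lambda(a(x_J))\le R_0$, and so

$$P\{a(x_J)\notin[1/l,l]\}\le R_0/\Lambda(1/l)\to0.$$

Letting $l\to\infty$ completes the proof. ∎

[*Proof of Corollary 2*] The empirical distributions of the $\theta_g$ converge almost surely, so they are tight. For every $B>0$,

$$\delta^2\le\frac{B^2}{G^2}\sum_{g,i}\rho_{gi}^2+2\Big(\frac1G\sum_g\sigma_g^2\Big)\Big(\frac1G\sum_g\sigma_g^21\{\sigma_g^2>B\}\Big).$$

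Letting $G\to\infty$ and then $B\to\infty$, the strong law of large numbers shows that $\delta\to0$ almost surely. Finally, $R^*$ is at most the average over genes of the risk of the one-gene Bayes rule. This average tends to $r\le R_0$ almost surely, again by the strong law. Theorem 4(ii) gives the result. ∎
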